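\documentclass[english]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=(\alph*)}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand\norm[1]{\Vert#1\Vert}
\newcommand\abs[1]{\vert#1\vert}
\newcommand\dual[2]{\langle #1, #2\rangle}
\newcommand\N{\mathbb{N}}
\newcommand\Z{\mathbb{Z}}
\newcommand\R{\mathbb{R}}
\newcommand\B{\mathbb{B}}
\newcommand\Xad{X_{\textup{ad}}}
\newcommand\Uad{U_{\textup{ad}}}
\newcommand\yo{y_{\textup{o}}}
\newcommand\dd{\,\mathrm{d}}
\newcommand\err{\mathfrak{e}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Div}{div}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
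\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Penalty extrapolation and an order barrier for
mass-lumped inverse optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper is concerned with the identification of finitely many parameters in the
desired state of a Poisson control problem with constant control bounds. If the
adjoint state crosses the bounds transversally and the data are analytic near the
crossing, then the gradient of the value function penalty is analytic in the
reciprocal of the penalty parameter and can be extrapolated with exponential accuracy.
For identifiable parameters, small noise, and a small parameter cost, the resulting
method approximates the global minimizer of the unrelaxed bilevel problem from every
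starting point. With mass-lumped linear finite elements on a square, its error is
$O(h^2\abs{\log h}^2)$ after the solution of $O(\abs{\log h}^2)$ convex control problems.
Solving the discretized bilevel problem exactly can be far less accurate. Near a
regular minimizer, its stationary points have error $O(h)$. For interior minimizers
satisfying a nonvanishing condition, this is sharp on suitable Cartesian meshes.
No sequence of quasi-uniform meshes gives an order above $3/2$ for all instances.
For one instance on standard Cartesian meshes of arbitrary real width, the order is
exactly $2-\vartheta$, where $\vartheta$ is the exponent in the Gauss circle problem.
\end{abstract}

\noindent\textbf{MSC (2020):} 49M25, 49N45, 65N30, 90C33, 11P21

\section{Introduction}\label{sec:intro}

An optimization problem is of bilevel type if some of its variables have to solve a
second, parametric optimization problem. In inverse optimal control, this lower-level
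problem is an optimal control problem, and the upper level adjusts its parameters
until the optimal response matches an observation. We refer to \cite{MW} for an
overview, to \cite{DHMW,HW} for stationarity conditions, and to \cite{YW} for local
identifiability and stability in a model with ordinary differential equations.

Two kinds of solution methods have been built on the lower-level optimal value
function. Those in \cite{DHMW,FHW} compute global minimizers but are expensive unless
there are very few parameters. Recently, Mefo Kue, Mehlitz, and Raasch \cite{MMR}
proposed a cheap alternative. They relax the value function constraint by a fixed
$\varepsilon>0$, penalize it with a parameter $\alpha$, and perform projected gradient
steps. For small step sizes, accumulation points of infinite runs are stationary for
the relaxed problem. In their experiments with mass-lumped finite elements, the output
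approaches the global minimizer as $\varepsilon$ decreases. They ask how the unrelaxed
problem can be reached and how inexact computations affect the method.

These two questions are linked, because every computation takes place on a mesh.
The natural benchmark seems to be the exact solution of the discretized bilevel
problem, that is, the limit $\varepsilon\to0$ on a fixed mesh. In this paper, we show
that this benchmark can lose half of the order of the discretization, and that a
penalty method which stays away from the limit recovers it up to logarithms. We
consider the Poisson equation with constant control bounds, and we assume that the
adjoint state crosses the bounds transversally. The finite element results concern
mass-lumped linear elements on quasi-uniform meshes of a square.
\begin{enumerate}
\item Let the data be analytic near the boundary of the active set. Then an
alternating sum of $m$ penalty gradients approximates the gradient of the unrelaxed
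problem up to $O(e^{-\gamma m})$. If the parameter is identifiable and the noise and the
linear parameter cost are small, the resulting linesearch free method approximates
the global minimizer from every starting point. For lower-level solves of accuracy
$\nu$, its error is $O(\nu\abs{\log\nu}^2)$, and for finite elements it is
$O(h^2\abs{\log h}^2)$. Without smallness, the same bounds hold locally at minimizers
where the reduced objective is strongly convex
(Theorems~\ref{thm:local}, \ref{thm:global}, and~\ref{thm:fem}).
\item Near such a minimizer, all stationary points of the discretized bilevel problem
have error $O(h)$. This is sharp, on suitable Delaunay triangulations of Cartesian
grids, for every instance with an interior minimizer and a nonvanishing sensitivity
on the boundary of the active set (Theorem~\ref{thm:order_one}).
\item For every sequence of meshes, there is an instance covered by~(a) whose discrete
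stationary points do not converge with any order above $3/2$. On standard Cartesian
meshes of arbitrary real width, one such instance has the exact order $2-\vartheta$,
where $\vartheta$ is the exponent in the Gauss circle problem
(Theorem~\ref{thm:barrier}).
\end{enumerate}
To the best of our knowledge, no sharp discretization error estimates have been
available for this problem class.

Several ingredients have predecessors. Penalty gradients are difference quotients in
$1/\alpha$, and Chen, Li, Chayti, and Zhang \cite{CLCZ} replace them by higher-order
differences. They assume a smooth unconstrained lower level. In our setting, the
discrete response is only piecewise smooth, and the smoothness to be exploited belongs
to the continuous problem. We obtain it by fixing the free boundary, in the spirit of
the hodograph method \cite{KN}. Our starting phase is a gradient method for the
suboptimality loss of inverse optimization \cite{MSHK}, and it is of the same type as
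the GLM-tron iteration \cite{KKKS}. Second-order estimates for single-level control
problems are known from \cite{Hinze,MR,RW}, and orders close to one for the control of
the obstacle problem from \cite{MT}. For discontinuous differential equations, it was
observed in \cite{SA} that correct sensitivities require smoothing on a scale above
the step size. The exponent $3/2$ reflects the lower bounds for the discrepancy of
discs due to Beck \cite{Beck} and Montgomery \cite{Mont}, of which we prove a local
version for mesh nodes.

We proceed as follows. Section~\ref{sec:notation} fixes the notation, and
Section~\ref{sec:problem} introduces the model problem. The algorithm is constructed
and analyzed in Section~\ref{sec:algorithm}. In Section~\ref{sec:discrete}, we
discretize it and compare it with the exact discrete solution.
Section~\ref{sec:outro} contains concluding remarks.

\section{Notation}\label{sec:notation}

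We write $\abs{\cdot}$ and $\dual{\cdot}{\cdot}$ for the Euclidean norm and inner product,
$\B_\varrho(x)$ for the closed ball of radius $\varrho$ around $x$, and $\proj_X$ for the
projection onto a closed convex set $X$. The norm and inner product of $L^2(\Omega)$ are
$\norm{\cdot}$ and $(\cdot,\cdot)$, and $\norm{\cdot}_s$ is the norm of $L^s(\Omega)$.
Operator norms with respect to $L^2(\Omega)$ and $\R^n$ are also denoted by
$\norm{\cdot}$. The letters $c$ and $C$ stand for positive constants which may change
from line to line. Unless stated otherwise, they may depend on the problem data.

The domain $\Omega\subset\R^d$, $d\in\{2,3\}$, is either $(-1,1)^d$ or bounded and of
class $C^{1,1}$. Let $S$ be the inverse of $-\Delta$ with homogeneous Dirichlet
conditions. It is self-adjoint on $L^2(\Omega)$ and maps $L^s(\Omega)$ isomorphically
onto $W^{2,s}(\Omega)\cap H^1_0(\Omega)$ for $2\le s<\infty$, see
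\cite[Theorem~9.15]{GT}; for the cube, one uses odd reflection. We set
$W:=W^{2,4}(\Omega)\cap H^1_0(\Omega)\hookrightarrow C^1(\overline\Omega)$. The spaces
$H^2(\Omega)$, $W^{1,4}(\Omega)$, and $W^{2,4}(\Omega)$ are Banach algebras embedded in
$C(\overline\Omega)$. Analytic always means real analytic.

\section{Problem statement and properties}\label{sec:problem}

For $x\in\R^n$, the lower-level problem is
\begin{equation}\label{eq:LL}\tag{LL$(x)$}
 \min_{y,u}\ f(x,y,u):=\frac12\norm{y-Ex}^2+\frac\sigma2\norm{u}^2
 \quad\text{s.t.}\quad y=Su,\ u\in\Uad .
\end{equation}
Its optimal value is $\varphi(x)$, and its optimal state is $y(x)$. With
$F(x,y):=\frac12\norm{y-\yo}^2+\dual{b}{x}$, the inverse optimal control problem reads
\begin{equation}\label{eq:IOC}\tag{IOC}
 \min_x\ \Phi(x):=F(x,y(x))\quad\text{s.t.}\quad x\in\Xad .
\end{equation}
This is the model of \cite[Section~5]{MMR}, except that our control bounds are constant.
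The following assumption is in force throughout.

\begin{assumption}\label{ass:setting}
We have $\sigma>0$ and $\Uad=\{u\in L^2(\Omega)\mid u_a\le u\le u_b\}$ with real numbers
$u_a<0<u_b$. Furthermore, $Ex=\sum_{i=1}^nx_ie_i$, the functions $e_1,\dots,e_n,\yo$
belong to $L^\infty(\Omega)$, and $b\in\R^n$. The set $\Xad\subset\R^n$ is convex and
compact, and $L:=\operatorname{span}(\Xad-\Xad)\ne\{0\}$.
\end{assumption}

We refer to $e_1,\dots,e_n,\yo$ as the data.

\subsection{The lower-level problem}

We embed \eqref{eq:LL} into the family of problems with the same constraints and the
objective $f+tF$, where $t\in(-\frac12,2)$. These problems are strongly convex in $u$.
Let $P$ be the pointwise projection onto $[u_a,u_b]$. The optimal control is $u=P(p)$,
where $(y,p)=(y(x,t),p(x,t))\in W\times W$ is the unique solution of the necessary and
sufficient optimality system
\begin{equation}\label{eq:OS}
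 y=SP(p),\qquad \sigma p=S\bigl(Ex+t\yo-(1+t)y\bigr).
\end{equation}
Let $\chi(x,t)$ be the characteristic function of $\{u_a<p(x,t)<u_b\}$. The complement
of this set is the active set. The argument $t=0$ will be omitted.

For measurable $\theta\colon\Omega\to[0,1]$, we define operators on $L^2(\Omega)$ by
\[
 A_\theta g:=S(\theta Sg),\qquad
 R_{\theta,t}:=\bigl(\sigma+(1+t)A_\theta\bigr)^{-1}A_\theta,\qquad
 R(x,t):=R_{\chi(x,t),t}.
\]
They are self-adjoint with $A_\theta\ge0$ and $0\le R_{\theta,t}\le(1+t)^{-1}$. Since $S$
maps $L^2(\Omega)$ into $L^\infty(\Omega)$, we have
$\norm{A_\theta-A_{\theta'}}\le C\norm{\theta-\theta'}_1$. Hence,
\begin{equation}\label{eq:R_Lip}
 \norm{R_{\theta,t}-R_{\theta',t'}}\le C\bigl(\norm{\theta-\theta'}_1+\abs{t-t'}\bigr).
\end{equation}

\begin{lemma}\label{lem:secant}
Let $(y,p)$ and $(y',p')$ solve \eqref{eq:OS} for $(x,t)$ and $(x',t')$, respectively.
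Set $\theta:=(P(p)-P(p'))/(p-p')$ where $p\neq p'$, and $\theta:=\chi(x',t')$ elsewhere.
With $g:=E(x-x')+(t-t')(\yo-y')$, we have
\begin{equation}\label{eq:secant}
 y-y'=R_{\theta,t}\,g,\qquad \norm{p-p'}_W\le C\norm{g}_4,
\end{equation}
where $C$ depends only on $\Omega$ and $\sigma$.
\end{lemma}
\begin{proof}
Subtraction of the two systems gives $y-y'=S(\theta(p-p'))$ and
$\sigma(p-p')=S(g-(1+t)(y-y'))$. Eliminating $p-p'$ yields the identity, so
$\norm{y-y'}\le2\norm g$. The two equations now give, in turn,
$\norm{p-p'}_\infty\le C\norm g$, $\norm{y-y'}_4\le C\norm g$, and the estimate in $W$.
\end{proof}

For $p\in W$ and $s\ge0$, let
\[
 \Sigma_s(p):=\{\omega\in\Omega\mid\dist(p(\omega),\{u_a,u_b\})\le s\},
 \qquad \Gamma(p):=\Sigma_0(p).
\]
The set $\Gamma(p)$ is compact because $u_a<0<u_b$. We call $p$ \emph{transversal} if
$\nabla p\neq0$ on $\Gamma(p)$. If $\bar p$ is transversal, then $\Gamma(\bar p)$ is
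covered by finitely many open cubes on each of which one partial derivative of $\bar p$
stays away from zero. Hence, given an open set $O\supset\Gamma(\bar p)$, all $p$ in a
neighborhood of $\bar p$ in $W$ are transversal and, by Fubini's theorem, satisfy
\begin{equation}\label{eq:strip}
 \Gamma(p)\subset O,\qquad \meas\Sigma_s(p)\le Cs\quad\text{for all }s\ge0 .
\end{equation}

\begin{lemma}\label{lem:diff}
Let $p(\bar x,\bar t)$ be transversal. Near $(\bar x,\bar t)$, the mapping $R$ is
Lipschitz continuous, the operator in \eqref{eq:secant} satisfies
$\norm{R_{\theta,t}-R(x',t')}\le C(\abs{x-x'}+\abs{t-t'})$, and $y$ is differentiable in
$L^2(\Omega)$ with the Lipschitz continuous derivatives
\[
 \partial_xy=R(x,t)E,\qquad \partial_ty=R(x,t)(\yo-y(x,t)).
\]
\end{lemma}
\begin{proof}
With $s:=\norm{p-p'}_\infty$, the functions $\theta$, $\chi(x,t)$, and $\chi(x',t')$
coincide outside $\Sigma_s(p')$. The first two claims thus follow from
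\eqref{eq:R_Lip}, \eqref{eq:secant}, and \eqref{eq:strip}. Inserting the second one into
\eqref{eq:secant} gives the derivatives.
\end{proof}

We call the parameter \emph{identifiable} if no function $E\xi$ with
$\xi\in L\setminus\{0\}$ vanishes almost everywhere in a neighborhood of $\partial\Omega$.
This holds, e.g., if $e_1,\dots,e_n$ are linearly independent and analytic in $\Omega$.

\begin{lemma}\label{lem:stability}
Let the parameter be identifiable. Then there is $c_0>0$ such that
\[
 \norm{R(x)E\xi}\ge c_0\abs\xi,\qquad
 \bigl(y(x)-y(x'),E(x-x')\bigr)\ge\norm{y(x)-y(x')}^2\ge c_0^2\abs{x-x'}^2
\]
for all $x,x'\in\Xad$ and $\xi\in L$.
\end{lemma}
\begin{proof}
The functions $p(x)$, $x\in\Xad$, are bounded in $C^1(\overline\Omega)$ and vanish on
$\partial\Omega$. Hence, there is an open boundary strip $D$ on which all of them take
values in $(u_a,u_b)$. Let $\theta=1$ on $D$ and $z:=R_{\theta,0}E\xi$. From
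$\sigma z=S(\theta S(E\xi-z))$ we obtain $\sigma\Delta^2z+z=E\xi$ in $D$ in the sense of
distributions. Therefore, $\norm{E\xi}_{H^{-4}(D)}\le C\norm z$. The left-hand side is a
norm on $L$, so $\norm z\ge c_0\abs\xi$. This applies to $\theta=\chi(x)$ and to the
function $\theta$ from Lemma~\ref{lem:secant}. The remaining inequality follows from
\eqref{eq:secant} and $R_{\theta,0}\ge R_{\theta,0}^2$.
\end{proof}

\begin{remark}
Transversality holds for an open and dense set of desired states in $L^4(\Omega)$.
Indeed, by the proof of Lemma~\ref{lem:secant}, the mapping
$p\mapsto SP(p)-\sigma\Delta p$ from adjoint states to desired states is a homeomorphism
of $W$ onto $L^4(\Omega)$. The transversal functions form an open subset of $W$. It is
dense because, for $p\in S(C_0^\infty(\Omega))$, Sard's theorem shows that $sp$ is
transversal for almost all $s>0$.
\end{remark}

\subsection{The upper-level problem}

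If $p(x)$ is transversal, then $\Phi$ has, near $x$, the Lipschitz continuous gradient
\begin{equation}\label{eq:grad}
 \Phi'(x)=b+E^*R(x)(y(x)-\yo).
\end{equation}
We call a local minimizer $\bar x$ of \eqref{eq:IOC} \emph{regular} if $p(\bar x)$ is
transversal and
\begin{equation}\label{eq:monotone}
 \dual{\Phi'(x)-\Phi'(x')}{x-x'}\ge c\abs{x-x'}^2
 \quad\text{for all }x,x'\in\Xad\text{ near }\bar x .
\end{equation}
The next result shows that small noise leads to a regular global minimizer.

\begin{proposition}\label{prop:small_noise}
Let the parameter be identifiable, let $x^\dagger\in\Xad$ be such that $p(x^\dagger)$ is
transversal, and let $O\supset\Gamma(p(x^\dagger))$ be open. Set $\eta:=\norm E^{-2}$.
There are $\delta_0,\varrho,C>0$ and $\kappa\in(0,1)$, independent of $\yo$ and $b$, such
that the following holds whenever
\[
 \delta:=\norm{\yo-y(x^\dagger)}_4+\abs b\le\delta_0 .
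\]
\begin{enumerate}
\item Problem \eqref{eq:IOC} has exactly one global minimizer $\bar x$. It is regular,
and $\abs{\bar x-x^\dagger}\le C\delta\le\varrho$.
\item For $(x,t)\in\B_\varrho(\bar x)\times[0,1]$, the function $p(x,t)$ is transversal
with $\Gamma(p(x,t))\subset O$.
\item The mapping $T(x):=\proj_{\Xad}(x-\eta\Phi'(x))$ has the Lipschitz constant $\kappa$
on $\Xad\cap\B_\varrho(\bar x)$.
\end{enumerate}
\end{proposition}
\begin{proof}
No constant in this proof depends on $\yo$ or $b$. By Lemma~\ref{lem:secant},
\[
 \norm{p(x,t)-p(x^\dagger)}_W\le C(\varrho+\delta)
 \quad\text{on }\B_{2\varrho}(x^\dagger)\times[0,1].
\]
Thus, the properties in~(b) hold on this set if $\varrho$ and $\delta_0$ are small. Let
$H:=E^*R(x^\dagger)^2E$. For $x,x'\in\B_{2\varrho}(x^\dagger)$, Lemma~\ref{lem:diff} gives
\begin{align*}
 \Phi'(x)-\Phi'(x')
 &=E^*R(x)(y(x)-y(x'))+E^*(R(x)-R(x'))(y(x')-\yo)\\
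 &=H(x-x')+O\bigl((\varrho+\delta)\abs{x-x'}\bigr).
\end{align*}
We decrease $\varrho$ and $\delta_0$ until the remainder is at most
$\frac12c_0^2\abs{x-x'}$. By Lemma~\ref{lem:stability}, the eigenvalues of $\proj_LH$ on
$L$ lie in $[c_0^2,\norm E^2]$. Hence, the inequality in \eqref{eq:monotone} holds on
$\Xad\cap\B_{2\varrho}(x^\dagger)$. As $T$ does not change if $\Phi'$ is replaced by
$\proj_L\Phi'$, it has the Lipschitz constant $\kappa:=1-\frac12\eta c_0^2$ on this set.

If $\bar x$ is a global minimizer, then $\Phi(\bar x)\le\Phi(x^\dagger)$ means
\[
 \tfrac12\norm{y(\bar x)-y(x^\dagger)}^2
 \le\bigl(y(\bar x)-y(x^\dagger),\yo-y(x^\dagger)\bigr)+\dual{b}{x^\dagger-\bar x}.
\]
Lemma~\ref{lem:stability} yields $\abs{\bar x-x^\dagger}\le C\delta$. For small
$\delta_0$, we obtain $\B_\varrho(\bar x)\subset\B_{2\varrho}(x^\dagger)$, and uniqueness
follows from strong monotonicity.
\end{proof}

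\section{An extrapolated penalty-type algorithm}\label{sec:algorithm}

In this section, we first interpret the penalty gradient as a difference quotient.
We then prove that it is analytic, build an algorithm on this fact, and analyze its
convergence.

\subsection{The penalization approach}

The relaxed problem of \cite{MMR} minimizes $F(x,y)$ subject to $x\in\Xad$, $y=Su$,
$u\in\Uad$, and $f(x,y,u)-\varphi(x)\le\varepsilon$. While its penalty parameter $\alpha$
is constant, \cite[Algorithm~4.6]{MMR} is the projected gradient method for
\[
 \phi_\alpha(x):=\min_{y,u}\bigl\{F(x,y)+\alpha(f(x,y,u)-\varphi(x)-\varepsilon)
 \bigm| y=Su,\ u\in\Uad\bigr\}.
\]
For $\alpha\ge1$, the optimal state of this problem is $y(x,1/\alpha)$. By
\cite[Proposition~4.5]{MMR}, we have $\phi_\alpha'(x)=G(x,1/\alpha)$, where
\[
 G(x,t):=b-\frac{M(x,t)-M(x,0)}{t},\qquad M(x,t):=E^*y(x,t).
\]
If $p(x)$ is transversal, Lemma~\ref{lem:diff} and \eqref{eq:grad} show that $G$ extends
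continuously by
\begin{equation}\label{eq:G0}
 G(x,0):=b-\partial_tM(x,0)=\Phi'(x).
\end{equation}
An error of size $\nu$ in the states causes an error of up to $C\nu/t$ in $G(x,t)$.
Instead of letting $t$ tend to zero, we will therefore extrapolate.

\subsection{Analyticity of the parametric penalized problem}

The only nonlinearity in \eqref{eq:OS} is the nonsmooth projection $P$. It becomes
affine in coordinates which move with the boundary of the active set.

\begin{theorem}\label{thm:analytic}
Let $\bar p:=p(\bar x,\bar t)$ be transversal, and let the data be analytic near
$\Gamma(\bar p)$. Then $M$ is analytic near $(\bar x,\bar t)$.
\end{theorem}
\begin{proof}
Set $\bar y:=y(\bar x,\bar t)$ and $\chi:=\chi(\bar x,\bar t)$. Choose an open set $O$
with $\Gamma(\bar p)\subset O\subset\Omega$ in which the data are analytic and
$\nabla\bar p\neq0$. Fix $\zeta\in C_0^\infty(O)$ with $\zeta=1$ near $\Gamma(\bar p)$.
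The right-hand sides of the two Poisson equations in \eqref{eq:OS} are locally Lipschitz
continuous in $O$, so $\bar y,\bar p\in W^{3,4}_{\mathrm{loc}}(O)$. Hence, the compactly
supported vector field $V:=\zeta\nabla\bar p/\abs{\nabla\bar p}^2$ is of class $W^{2,4}$.
For small $q\in W$, we define
\begin{gather*}
 \Lambda_q:=\operatorname{id}-qV,\qquad J_q:=\det D\Lambda_q,\qquad
 B_q:=J_q\,D\Lambda_q^{-1}D\Lambda_q^{-\top},\\
 p_q:=\bar p+(1-\zeta)q .
\end{gather*}
Then $\Lambda_q$ is a $C^1$-diffeomorphism of $\overline\Omega$ which is the identity
outside $\supp\zeta$. We consider the mapping
\[
 \mathcal G(v,q,x,t):=
 \begin{pmatrix}
  -\Div(B_q\nabla v)-J_qP(p_q)\\
  -\sigma\Div(B_q\nabla p_q)-J_q\bigl((Ex+t\yo)\circ\Lambda_q-(1+t)v\bigr)
 \end{pmatrix}
\]
from a neighborhood of its zero $(\bar y,0,\bar x,\bar t)$ in
$W\times W\times\R^n\times\R$ to $L^4(\Omega)^2$. If $\mathcal G(v,q,x,t)=0$, a change of
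variables in the weak formulation shows that
$(v\circ\Lambda_q^{-1},p_q\circ\Lambda_q^{-1})$ solves \eqref{eq:OS}. By uniqueness,
$y(x,t)\circ\Lambda_q=v$, and thus
\begin{equation}\label{eq:M_pullback}
 M_i(x,t)=\int_\Omega v\,(e_i\circ\Lambda_q)\,J_q\dd\omega,\qquad i=1,\dots,n .
\end{equation}

The mapping $\mathcal G$ is analytic for the following three reasons. First, $J_q$ and
$B_q$ depend analytically on $q$ in the Banach algebra $W^{1,4}(\Omega)$. Second,
$\bar p$ has a positive distance from $\{u_a,u_b\}$ on $\supp(1-\zeta)$, so that
\[
 P(p_q)=P(\bar p)+\chi(1-\zeta)q
\]
for small $q$. Third, if $g$ is one of the data, the Cauchy estimates on $\supp\zeta$
show that the power series
$g\circ\Lambda_q=g+\sum_{\abs\beta\ge1}\partial^\beta g\,(-qV)^\beta/\beta!$ converges
normally in $L^\infty(\Omega)$ for small $q$.

Next, we differentiate $\mathcal G$ at $(\bar y,0,\bar x,\bar t)$ in a direction
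$(\dot v,q,0,0)$. With $Y:=-qV$, the derivatives of $J_q$ and $B_q$ are $\Div Y$ and
$\dot B:=(\Div Y)I-DY-DY^\top$. For $g\in\{\bar y,\bar p\}$, the product rule gives
\[
 \Div(\dot B\nabla g)=\Div(Y\Delta g)-\Delta(Y\cdot\nabla g).
\]
We insert \eqref{eq:OS}, $\nabla P(\bar p)=\chi\nabla\bar p$, and
$Y\cdot\nabla\bar p=-\zeta q$. In terms of $z:=\dot v-Y\cdot\nabla\bar y$, the derivative
of $\mathcal G$ then equals
\begin{equation}\label{eq:linearized}
 \bigl(-\Delta z-\chi q,\ -\sigma\Delta q+(1+\bar t)z\bigr).
\end{equation}
Since $V\cdot\nabla\bar y\in W^{2,4}(\Omega)$, the substitution $(\dot v,q)\mapsto(z,q)$
is an automorphism of $W\times W$. As a function of $(z,q)$, \eqref{eq:linearized} is a
compact perturbation of an isomorphism onto $L^4(\Omega)^2$. Elements of its kernel
satisfy $(\sigma+(1+\bar t)A_\chi)z=0$, so $z=0$ and $q=0$. Hence, the partial derivative
of $\mathcal G$ with respect to $(v,q)$ is an isomorphism.

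By the analytic implicit function theorem in Banach spaces, see \cite[Section~4.5]{BT},
the equation $\mathcal G=0$ has a solution $(v,q)$ which depends analytically on $(x,t)$.
The claim follows from \eqref{eq:M_pullback}.
\end{proof}

\subsection{Construction of the algorithm}

For $\tau\in(0,1]$ and $m\in\N$, we use the Chebyshev points and weights
\[
 t_j:=\tau\sin^2\frac{j\pi}{2m},\qquad
 w_j:=\begin{cases}2(-1)^{j+1}&j<m,\\(-1)^{m+1}&j=m,\end{cases}
 \qquad j=1,\dots,m .
\]
The weights add up to one, and the penalty parameters $\alpha_j:=1/t_j$ satisfy
$1/\tau\le\alpha_j\le m^2/(\tau j^2)$. Let $\tilde y(x,t)$ be the approximation of
$y(x,t)$ which is returned by some solver. We set
\[
 \tilde G(x):=b+\sum_{j=1}^m w_j\alpha_jE^*\bigl(\tilde y(x,0)-\tilde y(x,t_j)\bigr).
\]
For an exact solver, this is the gradient of
$2\phi_{\alpha_1}-2\phi_{\alpha_2}+\dots\pm\phi_{\alpha_m}$. For $m=1$, it is the search
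direction of \cite{MMR} with $\alpha=1/\tau$.

\begin{algorithm}[Extrapolated penalty-type method for \eqref{eq:IOC}]\label{alg}
Choose $x_0\in\Xad$, $\eta>0$, $\tau\in(0,1]$, and $m,K\in\N$.
\begin{enumerate}[label=\textup{\arabic*.}]
\item For $k=0,\dots,K-1$, set
$x_{k+1}:=\proj_{\Xad}\bigl(x_k-\eta E^*(\tilde y(x_k,0)-\yo)\bigr)$.
\item For $k=K,\dots,2K-1$, set $x_{k+1}:=\proj_{\Xad}\bigl(x_k-\eta\tilde G(x_k)\bigr)$.
\item Return $x_{2K}$.
\end{enumerate}
\end{algorithm}

The algorithm solves $K(m+2)$ convex control problems. Given $\tau_0\in(0,1]$ and an open
set $O$, we distinguish a plain and an analytic regime, each with an error level
$\mathcal E$.
\begin{enumerate}
\item[(P)] We have $m=1$ and $\tau\le\tau_0$. Then $\mathcal E:=\tau+\nu/\tau$.
\item[(A)] The data are analytic in $O$, and $\tau=\tau_0$. Then
$\mathcal E:=e^{-\gamma m}+m^2\nu$.
\end{enumerate}
Here, $\nu$ is the accuracy of the solver, and $\gamma$ comes from the next lemma.

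\subsection{Convergence analysis}

We start with the accuracy of the search direction.

\begin{lemma}\label{lem:direction}
Let $B\subset\R^n$ be compact, and let $p(x,t)$ be transversal with
$\Gamma(p(x,t))\subset O$ on $B\times[0,\tau_0]$. Assume $\norm{\tilde y-y}\le\nu$ on this
set. In both regimes, there are $C,\gamma>0$, independent of $m$, $\tau$, and $\nu$, such
that $\abs{\tilde G(x)-\Phi'(x)}\le C\mathcal E$ for all $x\in B$.
\end{lemma}
\begin{proof}
From $\sum_j\abs{w_j}\alpha_j\le4m^2/\tau$ we obtain
\[
 \Bigl|\tilde G(x)-\sum_{j=1}^mw_jG(x,t_j)\Bigr|\le8\norm E\,m^2\nu/\tau .
\]
In regime (P), Lemma~\ref{lem:diff} and \eqref{eq:G0} give
$\abs{G(x,\tau)-\Phi'(x)}\le C\tau$, which proves the claim.

In regime (A), Theorem~\ref{thm:analytic} shows that $G$ is analytic near
$B\times[0,\tau]$. By compactness, the $2\pi$-periodic even function
$g(s):=G(x,\tau\sin^2(s/2))$ has a bounded holomorphic extension to a strip, with width
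and bound independent of $x\in B$. Its Fourier coefficients therefore satisfy
$\abs{\hat g(k)}\le Ce^{-2\gamma\abs k}$ for some $\gamma>0$. Now
\[
 \Phi'(x)-\sum_{j=1}^mw_jG(x,t_j)
 =\sum_{j=0}^{2m-1}(-1)^jg\Bigl(\frac{j\pi}m\Bigr)
 =2m\sum_{k\in\Z}\hat g\bigl((2k+1)m\bigr),
\]
and the right-hand side is $O(me^{-2\gamma m})=O(e^{-\gamma m})$.
\end{proof}

Our first convergence result is local and allows for noise of any size.

\begin{theorem}\label{thm:local}
Let $\bar x$ be a regular minimizer, and let $O\supset\Gamma(p(\bar x))$ be open. Fix
sufficiently small $\varrho,\tau_0,\eta>0$. Replace Step~1 of Algorithm~\ref{alg} by the
choice of any $x_K\in\Xad\cap\B_\varrho(\bar x)$, and assume $\norm{\tilde y-y}\le\nu$ on
$\B_\varrho(\bar x)\times[0,\tau_0]$. Then, in both regimes,
\begin{equation}\label{eq:error}
 \abs{x_{2K}-\bar x}\le C(\kappa^K+\mathcal E),
\end{equation}
where $\kappa\in(0,1)$ and $C,\gamma>0$ do not depend on $K$, $m$, $\tau$, $\nu$, or the
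starting point.
\end{theorem}
\begin{proof}
For small $\varrho$ and $\tau_0$, Lemma~\ref{lem:direction} applies with
$B=\B_\varrho(\bar x)$, and $\Phi'$ is Lipschitz continuous and strongly monotone on
$\Xad\cap B$. On this set, $T(x):=\proj_{\Xad}(x-\eta\Phi'(x))$ has the Lipschitz constant
$\kappa:=(1-2c\eta+C\eta^2)^{1/2}$, which is less than one for small $\eta$. Since
$T(\bar x)=\bar x$, every iterate $x_k\in B$ of Step~2 satisfies
\[
 \abs{x_{k+1}-\bar x}\le\kappa\abs{x_k-\bar x}+C\mathcal E .
\]
If $C\mathcal E\le(1-\kappa)\varrho$, all iterates stay in $B$, and \eqref{eq:error}
follows by induction. Otherwise, \eqref{eq:error} holds because $\Xad$ is bounded.
\end{proof}

For small noise, the method is globally convergent and its step size is explicit.

\begin{theorem}\label{thm:global}
Let the parameter be identifiable, let $x^\dagger\in\Xad$ be such that $p(x^\dagger)$ is
transversal, and let $O\supset\Gamma(p(x^\dagger))$ be open. There are
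$\delta_0,\varrho>0$ such that the following holds for all $\yo$ and $b$ with
$\norm{\yo-y(x^\dagger)}_4+\abs b\le\delta_0$. Let $\bar x$ be the global minimizer of
\eqref{eq:IOC}, and set $\eta:=\norm E^{-2}$ and $\tau_0:=1$. Assume that
$\norm{\tilde y-y}$ is at most $\delta_0$ on $\Xad\times\{0\}$ and at most $\nu$ on
$\B_\varrho(\bar x)\times[0,1]$. Then, in both regimes, Algorithm~\ref{alg} satisfies
\eqref{eq:error} for every $x_0\in\Xad$.
\end{theorem}
\begin{proof}
Take $\delta_0$, $\varrho$, and $\kappa=1-\frac12\eta c_0^2$ from
Proposition~\ref{prop:small_noise}. For $x\in\Xad$, write $\xi:=x-x^\dagger$ and
$z:=y(x)-y(x^\dagger)$. Lemma~\ref{lem:stability} and $\eta\norm E^2=1$ imply
\[
 \abs{\xi-\eta E^*z}^2\le\abs\xi^2-\eta\norm z^2
 \le(1-\eta c_0^2)\abs\xi^2\le\kappa^2\abs\xi^2 .
\]
Hence, $\abs{x_{k+1}-x^\dagger}\le\kappa\abs{x_k-x^\dagger}+C\delta_0$ in Step~1. It follows
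that
\[
 \abs{x_K-\bar x}\le\kappa^K\diam\Xad+C\delta_0
\]
with $C$ independent of $\yo$ and $b$. We decrease $\delta_0$ until
$C\delta_0\le\varrho/2$. If $\kappa^K\diam\Xad>\varrho/2$, then \eqref{eq:error} is
trivial. Otherwise, $x_K\in\B_\varrho(\bar x)$, and
Proposition~\ref{prop:small_noise}\,(b),\,(c) allow us to conclude as in the proof of
Theorem~\ref{thm:local}.
\end{proof}

In regime (A), sufficiently large multiples $m$ and $K$ of $\abs{\log\nu}$ give the error
$O(\nu\abs{\log\nu}^2)$. In regime (P), the best choice $\tau=\sqrt\nu$ gives
$O(\sqrt\nu)$. The constants $C$ and $\gamma$ in \eqref{eq:error} may depend on $\yo$.

\section{Discretization and discussion}\label{sec:discrete}

From now on, $\Omega=(-1,1)^2$. A \emph{mesh of width $h$} is a conforming triangulation
of $\Omega$ in which each triangle has diameter at most $C_0h$ and contains a disc of
radius $h/C_0$. The number $C_0\ge4$ is fixed, constants depend on the mesh only through
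$C_0$, and $h$ is always sufficiently small.

A \emph{Cartesian mesh} with offset $o\in[0,h)^2$ is obtained as follows. We cut $\Omega$
along all lines $\omega_k=o_k+jh$ with $k\in\{1,2\}$, $j\in\Z$, and
$\abs{o_k+jh}\le1-h$, and we split each cell by one of its diagonals. Every such mesh is
a Delaunay triangulation. We call it \emph{standard} if $o=0$ and all diagonals have
positive slope.

\subsection{The discretized algorithm}

Let $z_i$ be the nodes, $I_h$ the nodal interpolation operator, and
$V_h\subset H^1_0(\Omega)$ the space of piecewise linear functions. Mass lumping replaces
the Lebesgue measure by the measure $\mu=\sum_i\mu_i\delta_{z_i}$ with
$\int v\dd\mu=\int_\Omega I_hv\dd\omega$. We have $ch^2\le\mu_i\le Ch^2$ and
$\abs{z_i-z_j}\ge ch$ for $i\ne j$. Let $\norm\cdot_h$ be the norm of $L^2(\mu)$, which is
uniformly equivalent to $\norm\cdot$ on $V_h$. The Galerkin approximation
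$S_h\colon L^2(\Omega)\to V_h$ of $S$ satisfies
\begin{equation}\label{eq:FE}
\begin{aligned}
 \norm{v-I_hv}&\le Ch^2\norm v_{H^2},&\qquad \norm{(S-S_h)g}_h&\le Ch^2\norm g,\\
 \norm{S_hg}_\infty&\le C\norm g,& \norm{(S-S_h)g}_\infty&\le Ch^{7/4}\norm g_\infty .
\end{aligned}
\end{equation}
The first three bounds follow from the standard interpolation, duality, and inverse
estimates. The last one follows from $Sg\in W^{2,16}(\Omega)$ and the estimate
$\norm{(S-S_h)g}_\infty\le C\abs{\log h}\norm{Sg-I_hSg}_\infty$ of \cite{Schatz}.

Let $S_h^\star\colon L^2(\mu)\to L^2(\Omega)$ be the adjoint of $S_h$. Then $y=S_h^\star u$
is the solution in $V_h$ of $(\nabla y,\nabla v)=\int uv\dd\mu$ for all $v\in V_h$. As in
\cite{DHMW,MMR}, we lump the control. That is, we use the state equation
$y=S_h^\star u$, the cost $\frac\sigma2\norm u_h^2$, and the bounds at the nodes. The
tracking terms are integrated exactly. System \eqref{eq:OS} becomes
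\begin{equation}\label{eq:OSh}
 y_h=S_h^\star P(p_h),\qquad \sigma p_h=S_h\bigl(Ex+t\yo-(1+t)y_h\bigr).
\end{equation}
For nodal functions $\theta$ with values in $[0,1]$, we define
$A^h_\theta g:=S_h^\star(\theta S_hg)$ and $R^h_\theta:=(\sigma+A^h_\theta)^{-1}A^h_\theta$.
Both operators are self-adjoint and nonnegative on $L^2(\Omega)$.

The next estimate is of a known type, see \cite{MR,RW}. We include a short proof.

\begin{lemma}\label{lem:FE}
On compact sets of pairs $(x,t)$, we have $\norm{y_h-y}\le Ch$. If $p(x,t)$ is transversal
on such a set, then $\norm{y_h-y}\le Ch^2$ and $\norm{p_h-p}_\infty\le Ch^{7/4}$ hold there.
\end{lemma}
\begin{proof}
For $\norm g\le1$ and $v:=Sg$, \eqref{eq:FE} gives
\[
 (S_h^\star P(p)-y,g)=\int_\Omega\bigl(I_h(P(p)v)-P(p)v\bigr)\dd\omega+O(h^2).
\]
On a triangle which does not meet $\Gamma(p)$, the function $P(p)v$ equals $pv$, $u_av$,
or $u_bv$. On any other triangle, it differs from $u_av$ or $u_bv$ by $O(h)$, and the
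triangle lies in $\Sigma_{Ch}(p)$. Consequently,
$\norm{S_h^\star P(p)-y}\le Ch^2+Ch\meas\Sigma_{Ch}(p)$.

With $g:=Ex+t\yo-(1+t)y\in L^\infty(\Omega)$, we have
\begin{equation}\label{eq:p_error}
 \sigma(p_h-p)=(S_h-S)g-(1+t)S_h(y_h-y).
\end{equation}
Writing $P(p_h)-P(p)=\theta(p_h-p)$ at the nodes, we obtain
\[
 \bigl(\sigma+(1+t)A^h_\theta\bigr)(y_h-y)
 =\sigma\bigl(S_h^\star P(p)-y\bigr)+S_h^\star\bigl(\theta(S_h-S)g\bigr).
\]
The last term is $O(h^2)$ in $L^2(\Omega)$. As $A^h_\theta\ge0$, the bounds for $y_h-y$
follow, where \eqref{eq:strip} is used in the transversal case. Finally,
\eqref{eq:p_error} and \eqref{eq:FE} give the bound for $p_h-p$.
\end{proof}

\begin{theorem}\label{thm:fem}
In the setting of Theorem~\ref{thm:local} or Theorem~\ref{thm:global}, use the solver
$\tilde y:=y_h$. Let $K:=\lceil C_1\abs{\log h}\rceil$ with a sufficiently large constant
$C_1$. Then the following holds on every mesh of small width $h$.
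\begin{enumerate}
\item In regime \textup{(P)} with $\tau:=h$, we have $\abs{x_{2K}-\bar x}\le Ch$.
\item In regime \textup{(A)} with $m:=K$, we have
\[
 \abs{x_{2K}-\bar x}\le Ch^2\abs{\log h}^2 .
\]
Both the number of control problems solved and the largest penalty parameter are
$O(\abs{\log h}^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:FE}, the assumptions on the solver hold with $\nu=Ch^2$. We choose $C_1$
such that $\kappa^K$ and $e^{-\gamma K}$ are at most $h^2$ and apply \eqref{eq:error}.
\end{proof}

\subsection{The discretized bilevel problem}

We now turn to the exact solution of
\begin{equation}\label{eq:IOCh}\tag{IOC$_h$}
 \min_x\ \Phi_h(x):=F(x,y_h(x))\quad\text{s.t.}\quad x\in\Xad .
\end{equation}
Let $\Theta_h(x)$ be the convex set of nodal functions $\theta$ with values in $[0,1]$
which equal one where $p_h(x)\in(u_a,u_b)$ and zero where $p_h(x)\notin[u_a,u_b]$. We set
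\[
 \mathcal C_h(x):=\operatorname{conv}
 \bigl\{b+E^*R^h_\theta(y_h(x)-\yo)\bigm|\theta\in\Theta_h(x)\bigr\}.
\]
A point $x\in\Xad$ is called \emph{stationary} for \eqref{eq:IOCh} if some
$g\in\mathcal C_h(x)$ satisfies $\dual{g}{x'-x}\ge0$ for all $x'\in\Xad$.

Every local minimizer $x$ is stationary. Indeed, as in Lemma~\ref{lem:secant}, for $x'$
near $x$ we have $y_h(x')-y_h(x)=R^h_\theta E(x'-x)$ with some $\theta\in\Theta_h(x)$.
Thus, $\max_{g\in\mathcal C_h(x)}\dual{g}{x'-x}\ge0$ for all $x'\in\Xad$, and the minimax
theorem applies. By Lemma~\ref{lem:FE}, $\Phi_h\to\Phi$ uniformly on $\Xad$. Hence, if
\eqref{eq:IOC} has a unique global minimizer, the global minimizers of \eqref{eq:IOCh}
converge to it.

The leading error in $\mathcal C_h(x)$ is the quadrature error for a discontinuous
function. To state this, we define
\begin{gather*}
 q_{x,\xi}:=S(\sigma+A_{\chi(x)})^{-1}E\xi,\qquad
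 r_x:=S(\sigma+A_{\chi(x)})^{-1}(y(x)-\yo),\\
 Q_{x,\theta}(v):=\int\theta v\dd\mu-\int_\Omega\chi(x)v\dd\omega .
\end{gather*}

\begin{proposition}\label{prop:expansion}
Let $x$ range over a compact set on which $p(x)$ is transversal. For
$\theta\in\Theta_h(x)$ and $v\in H^2(\Omega)$, we have
\begin{equation}\label{eq:Q}
 \abs{Q_{x,\theta}(v)}\le Ch^2\norm v_{H^2}+Ch\sup_{\Sigma_{Ch}(p(x))}\abs v .
\end{equation}
For each $g\in\mathcal C_h(x)$, there is $\theta\in\Theta_h(x)$ such that
\begin{equation}\label{eq:expansion}
 \dual{g-\Phi'(x)}{\xi}=\sigma Q_{x,\theta}(q_{x,\xi}r_x)+O(h^2)
 \quad\text{uniformly for }\abs\xi\le1 .
\end{equation}
\end{proposition}
\begin{proof}
Let $C$ be large, and consider a triangle which is not contained in $\Sigma_{Ch}(p(x))$.
By Lemma~\ref{lem:FE} and the Lipschitz continuity of $p(x)$, the function $\chi(x)$ is
constant on it and agrees with $\theta$ at its vertices. The contribution of all these
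triangles to $Q_{x,\theta}(v)$ is at most $\norm{v-I_hv}_1$ in modulus. The other
triangles have total area $O(h)$. This proves \eqref{eq:Q}.

Write $A:=A_{\chi(x)}$. For $\norm{g_1},\norm{g_2}\le1$, \eqref{eq:FE} yields
\begin{equation}\label{eq:A_error}
 \bigl((A^h_\theta-A)g_1,g_2\bigr)=Q_{x,\theta}(Sg_1\,Sg_2)+O(h^2).
\end{equation}
In particular, $\norm{A^h_\theta-A}\le Ch$ by \eqref{eq:Q}. We have
$R(x)=I-\sigma(\sigma+A)^{-1}$ and an analogous formula for $R^h_\theta$. The resolvent
identity thus gives
\[
 R^h_\theta-R(x)=\sigma(\sigma+A)^{-1}(A^h_\theta-A)(\sigma+A)^{-1}+O(h^2).
\]
We test this with $E\xi$ and $y(x)-\yo$ and use \eqref{eq:A_error}, \eqref{eq:grad}, and
$\norm{y_h(x)-y(x)}\le Ch^2$. This proves \eqref{eq:expansion} for the vectors which
generate $\mathcal C_h(x)$. As $Q_{x,\theta}$ is affine in $\theta$, it extends to their
convex hull.
\end{proof}

\begin{theorem}\label{thm:order_one}
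Let $\bar x$ be a regular minimizer, and set $\bar p:=p(\bar x)$.
\begin{enumerate}
\item There is a neighborhood of $\bar x$ in which, on every mesh of small width $h$, all
stationary points $x_h$ of \eqref{eq:IOCh} satisfy $\abs{x_h-\bar x}\le Ch$.
\item Let $\bar x$ lie in the relative interior of $\Xad$. Assume that, for some
$\xi\in L$, the function $q_{\bar x,\xi}\,r_{\bar x}\,\partial_1\bar p\,\partial_2\bar p$
is nonzero at some $\omega_0\in\Gamma(\bar p)$. Then, for each small $h$, there is a
Cartesian mesh of width $h$ on which all stationary points of \eqref{eq:IOCh} satisfy
$\abs{x_h-\bar x}\ge ch$.
\end{enumerate}
\end{theorem}
\begin{proof}
For~(a), let $g\in\mathcal C_h(x_h)$ be the vector from the definition of stationarity.
Then $\dual{g}{\bar x-x_h}\ge0$ and $\dual{\Phi'(\bar x)}{x_h-\bar x}\ge0$. By
\eqref{eq:monotone} and Proposition~\ref{prop:expansion},
\[
 c\abs{x_h-\bar x}^2\le\dual{\Phi'(x_h)-g}{x_h-\bar x}\le Ch\abs{x_h-\bar x}.
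\]

For~(b), set $v:=q_{\bar x,\xi}r_{\bar x}$ and $\bar\chi:=\chi(\bar x)$. A stationary
point $x_h$ with $\abs{x_h-\bar x}\le Ch$ lies in the relative interior of $\Xad$, so
$\dual g\xi=0$. Moreover, $\norm{q_{x_h,\xi}r_{x_h}-v}_{H^2}\le Ch$ by
Lemma~\ref{lem:diff}. Thus, Proposition~\ref{prop:expansion} provides
$\theta\in\Theta_h(x_h)$ with
\begin{equation}\label{eq:balance}
 \dual{\Phi'(x_h)}{\xi}+\sigma Q_{x_h,\theta}(v)=O(h^2).
\end{equation}

Let $a\in(0,1)$, and let $h$ be small depending on $a$. If $\abs{x_h-\bar x}\le ah$, then
both $p(x_h)$ and $p_h(x_h)$ differ from $\bar p$ by at most $C_1ah$. Hence, $\theta$ and
$\chi(x_h)$ agree with $\bar\chi$ outside $\Sigma:=\Sigma_{C_1ah}(\bar p)$. Averaged over
all offsets, the number of nodes in $\Sigma$ equals $h^{-2}\meas\Sigma\le Ca/h$. We fix an
offset for which this number is at most its average. Since $\dual{\Phi'(\bar x)}\xi=0$,
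the existence of a stationary point with $\abs{x_h-\bar x}\le ah$ and \eqref{eq:balance}
now imply
\begin{equation}\label{eq:too_good}
 \Bigl|\int\bar\chi v\dd\mu-\int_\Omega\bar\chi v\dd\omega\Bigr|\le C_2ah,
\end{equation}
where $C_2$ depends neither on $a$ nor on the choice of the diagonals.

We show that \eqref{eq:too_good} fails for some choice of the diagonals. After
reflections of the axes, the active set near $\omega_0$ has the form
$\{\omega_2\le\psi(\omega_1)\}$ with $\psi'\le-c_1<0$. There, let $k(j)$ be the row of the
highest active node in column $j$. The function $k$ is nonincreasing and drops at least
once within any $\lceil1/c_1\rceil$ steps. If $k(j+1)<k(j)$, then the cell with lower left
corner $(j,k(j))$ has exactly one active corner. Thus, there are at least $c/h$ such
cells in a fixed neighborhood of $\omega_0$ where $\abs v\ge\frac12\abs{v(\omega_0)}$.

A cell assigns the weight $h^2/3$ to the two ends of its diagonal and $h^2/6$ to its other
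corners. Flipping the diagonal in one of the above cells therefore changes
$\int\bar\chi v\dd\mu$ by at least $\frac16h^2(\frac12\abs{v(\omega_0)}-o(1))$ in modulus,
because $v$ is uniformly continuous. These changes are additive. Hence, there are two
choices of the diagonals for which the values of $\int\bar\chi v\dd\mu$ differ by at least
$c_2h$, with $c_2$ independent of $a$. For $a<c_2/(2C_2)$, one of them violates
\eqref{eq:too_good}.
\end{proof}

\subsection{An order barrier and the Gauss circle problem}

The meshes in Theorem~\ref{thm:order_one}\,(b) are chosen unfavorably. To see how much
better other meshes can be, we study circular active sets. Let $\mathcal D\subset\R^3$ be
the open set of all $(z,\rho)$ with $\rho>0$ and $\B_\rho(z)\subset\Omega$, and set
\[
 N_h(z,\rho):=\mu(\B_\rho(z)),\qquad D_h(z,\rho):=N_h(z,\rho)-\pi\rho^2 .
\]

\begin{proposition}\label{prop:disc}
For each $(z,\rho)\in\mathcal D$, there is an instance of \eqref{eq:IOC} which satisfies
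the assumptions on the problem in Theorem~\ref{thm:global}, regime \textup{(A)}, and in
Theorem~\ref{thm:order_one}\,(b), and which has the following property. If $x_h$ is a
stationary point of \eqref{eq:IOCh} near the global minimizer $\bar x$ and $h$ is small,
then $\err_h:=\abs{x_h-\bar x}+h^{7/4}$ satisfies
\begin{gather}
 \err_h\le Ch^{7/4}+C\sup_{\abs{s-\rho}\le Ch}\abs{D_h(z,s)},\label{eq:disc_upper}\\
 N_h(z,\rho-\lambda)-\lambda\le\pi\rho^2\le N_h(z,\rho+\lambda)+\lambda
 \quad\text{for all }\lambda\in[C\err_h,\rho).\label{eq:disc_lower}
\end{gather}
\end{proposition}
\begin{proof}
We regard functions of $s=\abs{\omega-z}$ as radial functions, so that
$\Delta=\partial_s^2+s^{-1}\partial_s$. Let $\chi$ be the characteristic function of
$\{s>\rho\}$. Near $s=\rho$, let $p_0$ and $q_0$ solve the fourth-order ordinary
differential equations
\[
 \sigma\Delta^2p_0+P(p_0)=0,\qquad \sigma\Delta^2q_0+\chi q_0=0
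\]
with the initial values $(u_b,-1,0,0)$ and $(1,0,0,0)$ at $s=\rho$. Choose
$a\in(0,\rho/2)$ such that $O':=\{\abs{s-\rho}\le2a\}$ lies in $\Omega$ and $p_0>0$,
$p_0'<0$, $q_0>0$ hold on $O'$. Let $O:=\{\abs{s-\rho}<a\}$, and let $\zeta\ge0$ be a
smooth radial function supported in $O'$ with $\zeta=1$ on $O$. We extend $p_0|_O$ to a
radial function $\bar p\ge0$ of class $C^4$ with compact support in $\Omega$ such that
$\bar p>u_b$ for $s<\rho$ and $\bar p<u_b$ for $s>\rho$. With $q:=\zeta q_0$, we define
\begin{gather*}
 e_1:=SP(\bar p)-\sigma\Delta\bar p,\qquad e_2:=S(\chi q)-\sigma\Delta q,\\
 \Xad:=\{1\}\times[-1,1],\qquad x^\dagger:=(1,0).
\end{gather*}
Then $p(x^\dagger)=\bar p$ is transversal, and the active set is $\B_\rho(z)$. Both $e_1$
and $e_2$ are bounded and harmonic in $O$. Near $\partial\Omega$, we have
$e_2=S(\chi q)>0$ by the maximum principle, so the parameter is identifiable. These
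objects determine the number $\delta_0$ in Theorem~\ref{thm:global}.

For $a_0>0$, choose a polynomial $\psi$ in $s$ with $\abs{P(p_0)-\psi}\le a_0$ on $O'$.
Let $r_0$ solve $\sigma\Delta^2r_0+\chi r_0=P(p_0)-\psi$ with the initial values
$(a_0,0,0,0)$. We set
\[
 r:=\zeta r_0,\quad g:=S(\chi r)-\sigma\Delta r,\quad
 \yo:=y(x^\dagger)-g,\quad b:=-E^*R(x^\dagger)g .
\]
In $O$, we have $-\Delta\yo=\psi$, so $\yo$ is analytic there. By Gronwall's inequality,
$\norm g_\infty+\abs b\le Ca_0$. For small $a_0$, Theorem~\ref{thm:global} thus applies.
Since $\Phi'(x^\dagger)=0$, Proposition~\ref{prop:small_noise}\,(a),\,(c) give
$\bar x=x^\dagger$. For $\xi:=(0,1)$, we have $q_{\bar x,\xi}=q$ and $r_{\bar x}=r$. The
Lipschitz continuous function $v:=qr$ equals $a_0$ on the circle $\Gamma(\bar p)$, so the
assumptions of Theorem~\ref{thm:order_one}\,(b) hold.

Let $x_h=(1,s_h)$ be stationary and near $\bar x$. Then $\abs{s_h}\le Ch$, and
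\eqref{eq:balance} holds for some $\theta\in\Theta_h(x_h)$. From \eqref{eq:Q} we get
$Q_{x_h,\theta}(v-a_0)=O(h^2)$. As $\mu(\overline\Omega)=\meas\Omega$, we also have
$Q_{x_h,\theta}(1)=\mathcal A-\mathcal A_h$ with the two active areas
\[
 \mathcal A:=\int_\Omega(1-\chi(x_h))\dd\omega,\qquad \mathcal A_h:=\int(1-\theta)\dd\mu .
\]
The number $\abs{\dual{\Phi'(x_h)}\xi}$ lies between $c\abs{s_h}$ and $C\abs{s_h}$.
Therefore, \eqref{eq:balance} yields
\begin{equation}\label{eq:area}
 c\abs{s_h}-Ch^2\le\abs{\mathcal A_h-\mathcal A}\le C\abs{s_h}+Ch^2 .
\end{equation}

By \eqref{eq:OS} and Lemma~\ref{lem:diff}, we have, in $L^\infty(\Omega)$,
\[
 p(x_h)=\bar p+s_h\sigma^{-1}S(I-R(\bar x))e_2+O(s_h^2)=\bar p+s_hq+O(h^2).
\]
Lemma~\ref{lem:FE} gives $p_h(x_h)=\bar p+s_hq+O(h^{7/4})$. The radial function
$\bar p+s_hq$ stays away from $u_a$ and crosses $u_b$ at a single radius
$\rho_h=\rho+O(\abs{s_h})$, with slope close to $-1$. Set
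$\rho_h^\pm:=\rho_h\pm Ch^{7/4}$ with a large constant $C$. Then both $p(x_h)$ and
$p_h(x_h)$ exceed $u_b$ for $s\le\rho_h^-$ and lie in $(u_a,u_b)$ for $s\ge\rho_h^+$. Hence,
\[
 N_h(z,\rho_h^-)\le\mathcal A_h\le N_h(z,\rho_h^+),\qquad
 \mathcal A=\pi(\rho_h^\pm)^2+O(h^{7/4}).
\]
Together with the first inequality in \eqref{eq:area}, this proves
\eqref{eq:disc_upper}. The second one gives $\mathcal A_h=\pi\rho^2+O(\err_h)$. Since
$\abs{\rho_h^\pm-\rho}\le C\err_h$ and $N_h(z,\cdot)$ is nondecreasing,
\eqref{eq:disc_lower} follows.
\end{proof}

Next, we show that no mesh measures all discs well, even locally in $\mathcal D$.

\begin{lemma}\label{lem:discrepancy}
Let $Z$ be an open disc and $J$ an open interval such that the closure of $Z\times J$ lies
in $\mathcal D$. There is $c>0$ with $\sup_{Z\times J}\abs{D_h}\ge ch^{3/2}$ for every mesh
of small width $h$.
\end{lemma}
\begin{proof}
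Fix nonzero functions $\psi\in C_0^\infty(-1,1)$, $\zeta\in C_0^\infty(J)$, and
$0\le g\in C_0^\infty(Z)$. Let $\ell:=ah$ with $a\in(0,1)$ to be chosen. For $z\in Z$ and
$\rho\in\R$, we set
\[
 k_\rho(s):=\zeta(s)\psi''\Bigl(\frac{s-\rho}\ell\Bigr),\qquad
 U(z,\rho):=\sum_i\mu_ik_\rho(\abs{z-z_i}).
\]
Integration by parts gives
\[
 U(z,\rho)=-\int_Jk_\rho'(s)D_h(z,s)\dd s+2\pi\int_Js\,k_\rho(s)\dd s .
\]
Here, $\int\abs{k_\rho'}\dd s\le C$, and two further integrations by parts show that the
last integral is $O(\ell^3)$. Thus, $\abs U\le C(\sup_{Z\times J}\abs{D_h}+h^3)$, and $U$
vanishes for $\rho$ outside a bounded interval. It remains to show that
\[
 \int_Z\int_\R g(z)U(z,\rho)^2\dd\rho\dd z=\ell\sum_{i,j}\mu_i\mu_jK_{ij}
\]
is at least $ch^3$. In this formula, with $\Psi(s):=\int\psi(s+s')\psi(s')\dd s'$,
\[
 K_{ij}:=\int_Zg(z)\,\zeta(\abs{z-z_i})\,\zeta(\abs{z-z_j})\,
 \Psi^{(4)}\Bigl(\frac{\abs{z-z_i}-\abs{z-z_j}}\ell\Bigr)\dd z .
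\]
We have $\Psi^{(4)}(0)=\int(\psi'')^2\dd s>0$, and the Riemann sums
$\sum_i\mu_i\zeta(\abs{z-z_i})^2$ converge to a positive number uniformly on $Z$. Hence,
$\sum_i\mu_i^2K_{ii}\ge c_1h^2$ with $c_1$ independent of $a$.

For $i\ne j$, let $d_{ij}:=\abs{z_i-z_j}$ and $\mathbf e:=(z_j-z_i)/d_{ij}$. We consider
\[
 \Xi(z):=\frac{\abs{z-z_i}-\abs{z-z_j}}{d_{ij}}
 =\frac{\dual{\mathbf e}{2z-z_i-z_j}}{\Lambda(z)},\qquad
 \Lambda(z):=\abs{z-z_i}+\abs{z-z_j}.
\]
Where both distances belong to $J$, the derivatives of $\Xi$ are bounded uniformly in $i$
and $j$. On the support of $\Psi(d_{ij}\Xi/\ell)$, we have
$\abs\Xi\le2\ell/d_{ij}\le Ca$, which is less than $\frac12$ for small $a$. There,
\[
 \partial_{\mathbf e}\Xi=\frac{2-\Xi\,\partial_{\mathbf e}\Lambda}{\Lambda}
 \ge\frac1\Lambda\ge c .
\]
Four integrations by parts in the direction $\mathbf e$ therefore give
$\abs{K_{ij}}\le C(\ell/d_{ij})^4$. The separation of the nodes implies
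$\sum_{j\ne i}d_{ij}^{-4}\le Ch^{-4}$ for each $i$. It follows that
$\sum_{i\ne j}\mu_i\mu_j\abs{K_{ij}}\le Ca^4h^2$. We conclude by choosing $a$ with
$Ca^4\le c_1/2$.
\end{proof}

Let $\mathcal P(s):=\#\{k\in\Z^2\mid\abs k\le s\}-\pi s^2$, and let $\vartheta$ be the
infimum of all $\beta$ with $\mathcal P(s)=O(s^\beta)$ as $s\to\infty$. The Gauss circle
problem asks for $\vartheta$. It is known that $\frac12\le\vartheta\le\frac{131}{208}$, see
\cite{Hardy,Huxley}, and the classical conjecture is $\vartheta=\frac12$.

\begin{theorem}\label{thm:barrier}
Consider the instances from Proposition~\ref{prop:disc}.
\begin{enumerate}
\item Fix any sequence of meshes with widths $h_k\to0$. For all $(z,\rho)$ in a dense
$G_\delta$-subset of $\mathcal D$, no sequence of discrete stationary points satisfies
$\abs{x_{h_k}-\bar x}=O(h_k^\beta)$ with $\beta>3/2$.
\item Let $(z,\rho)=(0,\frac12)$. For each small real $h>0$, let $x_h$ be a stationary
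point of \eqref{eq:IOCh} on the standard Cartesian mesh, and assume $x_h\to\bar x$. For
example, $x_h$ may be a global minimizer. Then
\[
 \sup\bigl\{\beta\bigm|\abs{x_h-\bar x}=O(h^\beta)\text{ as }h\to0\bigr\}=2-\vartheta .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For~(a), set $\lambda_k:=h_k^{3/2}/\abs{\log h_k}$. Let $\mathcal U_k$ be the set of all
$(z,\rho)\in\mathcal D$ for which, on the $k$-th mesh,
\[
 \mu\bigl(\{\omega\mid\abs{\omega-z}<\rho-\lambda_k\}\bigr)>\pi\rho^2+\lambda_k
 \quad\text{or}\quad
 \mu\bigl(\B_{\rho+\lambda_k}(z)\bigr)<\pi\rho^2-\lambda_k .
\]
It is open because the measures of open and closed discs are lower and upper
semicontinuous in $(z,\rho)$, respectively. Given $Z\times J$ as in
Lemma~\ref{lem:discrepancy} and a large $k$, there is $(z,s)\in Z\times J$ with
$\abs{D_{h_k}(z,s)}\ge ch_k^{3/2}$. Depending on the sign, $(z,s+2\lambda_k)$ or
$(z,s-\lambda_k)$ belongs to $\mathcal U_k$. Hence, $\bigcup_{k\ge k_0}\mathcal U_k$ is
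dense in $\mathcal D$ for each $k_0$. By Baire's theorem, the pairs which belong to
infinitely many sets $\mathcal U_k$ form a dense $G_\delta$-set. For such a pair, an order
$\beta>3/2$ would give $\err_{h_k}=o(\lambda_k)$. Then \eqref{eq:disc_lower} would hold
with $\lambda=\lambda_k$ for all large $k$, which is a contradiction.

For~(b), note that the nodes in $\B_{3/4}(0)$ are the points of $h\Z^2$ in this disc, and
that they have the weight $h^2$. Thus, $D_h(0,s)=h^2\mathcal P(s/h)$ for $s\le\frac34$.
Since $2-\vartheta<\frac74$, \eqref{eq:disc_upper} yields every order
$\beta<2-\vartheta$. Suppose that some order $\beta\in(2-\vartheta,\frac74]$ holds. Then
\eqref{eq:disc_lower} applies with $\lambda=C_1h^\beta$ for a fixed constant $C_1$ and gives
\[
 \mathcal P\Bigl(\frac{\rho-C_1h^\beta}{h}\Bigr)\le Ch^{\beta-2},\qquad
 \mathcal P\Bigl(\frac{\rho+C_1h^\beta}{h}\Bigr)\ge-Ch^{\beta-2}.
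\]
Both arguments are continuous in $h$ and asymptotic to $\rho/h$, so each of them takes all
large real values. Hence, $\mathcal P(s)=O(s^{2-\beta})$, which contradicts
$2-\beta<\vartheta$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:fem}\,(b) applies to all instances and meshes in
Theorem~\ref{thm:barrier}. There, Algorithm~\ref{alg} has the error
$O(h^2\abs{\log h}^2)$ although it only solves the discrete systems \eqref{eq:OSh}. The
reason is that these systems approximate the states to second order, whereas
\eqref{eq:expansion} shows that they do not do so for the derivatives of the states.
The algorithm uses the states only.
\end{remark}

\section{Conclusion}\label{sec:outro}

For Poisson control problems with constant bounds, a transversal adjoint state, and
analytic data, extrapolation turns the penalty approach of \cite{MMR} into a method for
the unrelaxed inverse problem. Its error exceeds that of the lower-level solver only by a
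logarithmic factor. It converges locally at regular minimizers, and globally for
identifiable parameters if the noise and the parameter cost are small. By contrast, the
exact solution of the mass-lumped bilevel problem is governed by the error made in
counting the nodes of the active set. Its order can be as low as one, and no
quasi-uniform meshes guarantee more than $3/2$.

For merely bounded data, we obtain only the order one of Theorem~\ref{thm:fem}\,(a).
The threshold $\delta_0$ is not quantified, and no numerical experiments have been carried
out. The lower bounds concern the lumped scheme and make no statement about the
variational discretization of \cite{Hinze}. Variable control bounds, as in the experiment
of \cite{MMR}, and biactive sets of positive measure are not covered and are natural
subjects for further work.

\begin{thebibliography}{99}

\bibitem{Beck} J.~Beck. Irregularities of distribution.~I.
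\emph{Acta Math.}, 159:1--49, 1987.

\bibitem{BT} B.~Buffoni and J.~Toland. \emph{Analytic Theory of Global Bifurcation}.
Princeton University Press, 2003.

\bibitem{CLCZ} L.~Chen, J.~Li, E.~M. Chayti, and J.~Zhang. Faster gradient methods for
highly-smooth stochastic bilevel optimization. arXiv:2509.02937, 2025.

\bibitem{DHMW} S.~Dempe, F.~Harder, P.~Mehlitz, and G.~Wachsmuth. Solving inverse optimal
control problems via value functions to global optimality.
\emph{J. Global Optim.}, 74:297--325, 2019.

\bibitem{FHW} M.~Friedemann, F.~Harder, and G.~Wachsmuth. Finding global solutions of some
inverse optimal control problems using penalization and semismooth Newton methods.
\emph{J. Global Optim.}, 86:1025--1061, 2023.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations
of Second Order}. Springer, 2001.

\bibitem{HW} F.~Harder and G.~Wachsmuth. M-stationarity for a class of MPCCs in Lebesgue
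spaces. arXiv:2110.11693, 2021.

\bibitem{Hardy} G.~H. Hardy. On the expression of a number as the sum of two squares.
\emph{Quart. J. Math.}, 46:263--283, 1915.

\bibitem{Hinze} M.~Hinze. A variational discretization concept in control constrained
optimization: the linear-quadratic case. \emph{Comput. Optim. Appl.}, 30:45--61, 2005.

\bibitem{Huxley} M.~N. Huxley. Exponential sums and lattice points III.
\emph{Proc. London Math. Soc.}, 87:591--609, 2003.

\bibitem{KKKS} S.~M. Kakade, A.~T. Kalai, V.~Kanade, and O.~Shamir. Efficient learning of
generalized linear and single index models with isotonic regression. In \emph{Advances in
Neural Information Processing Systems 24}, 2011.

\bibitem{KN} D.~Kinderlehrer and L.~Nirenberg. Regularity in free boundary problems.
\emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)}, 4:373--391, 1977.

\bibitem{MMR} F.~Mefo Kue, P.~Mehlitz, and T.~Raasch. A penalty-type method for relaxed
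inverse optimal control problems. arXiv:2608.12769, 2026.

\bibitem{MW} P.~Mehlitz and G.~Wachsmuth. Bilevel optimal control: existence results and
stationarity conditions. In \emph{Bilevel Optimization: Advances and Next Challenges}.
Springer, 2020. arXiv:1906.08026.

\bibitem{MR} C.~Meyer and A.~R\"osch. Superconvergence properties of optimal control
problems. \emph{SIAM J. Control Optim.}, 43:970--985, 2004.

\bibitem{MT} C.~Meyer and O.~Thoma. A priori finite element error analysis for optimal
control of the obstacle problem. \emph{SIAM J. Numer. Anal.}, 51:605--628, 2013.

\bibitem{MSHK} P.~Mohajerin Esfahani, S.~Shafieezadeh-Abadeh, G.~A. Hanasusanto, and
D.~Kuhn. Data-driven inverse optimization with imperfect information.
\emph{Math. Program.}, 167:191--234, 2018.

\bibitem{Mont} H.~L. Montgomery. \emph{Ten Lectures on the Interface Between Analytic
Number Theory and Harmonic Analysis}. American Mathematical Society, 1994.

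\bibitem{RW} A.~R\"osch and G.~Wachsmuth. Mass lumping for the optimal control of elliptic
partial differential equations. \emph{SIAM J. Numer. Anal.}, 55:1412--1436, 2017.

\bibitem{Schatz} A.~H. Schatz. A weak discrete maximum principle and stability of the
finite element method in $L_\infty$ on plane polygonal domains.~I.
\emph{Math. Comp.}, 34:77--91, 1980.

\bibitem{SA} D.~E. Stewart and M.~Anitescu. Optimal control of systems with discontinuous
differential equations. \emph{Numer. Math.}, 114:653--695, 2010.

\bibitem{YW} J.~Yu and L.~S. Wang. Inverse optimal control with convex features and box
constraints. arXiv:2610.00033, 2026.

\end{thebibliography}

\end{document}
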